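# FITTING RATIONAL POLYNOMIALS TO HIGHLY NOISY DATA: NEAR-OPTIMAL AGREEMENT FOR SHORT ABSCISSAE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $m$ points in the rational plane, we consider the task of listing all degree $d$ polynomials that pass through at least $k$ of them. The Guruswami–Sudan algorithm does this in polynomial time when $k>\sqrt{dm}$. Goldreich, Rubinfeld and Sudan showed that the case $k=d+2$ is NP-hard, even when the abscissae are small integers.

We show that for short abscissae the square root is not the true threshold. Fix $\epsilon>0$, and suppose that the abscissae are ratios of $b$-bit integers. If $k\ge C_\epsilon\, d\,b\,(bm/k)^{\epsilon}$, then the list has size $(2bm/k)^{O_\epsilon(1)}$ and can be found in deterministic polynomial time. The ordinates are arbitrary and the noise is adversarial. In particular, for a function on $\{1,\dots,N\}$, agreement on a fraction $C_\epsilon(d/N)^{1-\epsilon}\log^2N$ of the inputs suffices, in place of $(d/N)^{1/2}$.

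The result extends to integer grids in any fixed number of variables and, for short integer abscissae, to prime fields of order above $2^{dm^2}$. It does not cover finite fields of polynomial size.

**Key words.** Polynomial reconstruction, list decoding, Reed–Solomon codes, incidences.

**AMS subject classifications.** 68Q25, 94B35, 52C10

## 1. Introduction

We study the following curve fitting problem.

**Given:** A set of $m$ points $(x,y)\in F\times F$, where $F$ is a field, and integers $1\le d<k\le m$.

**Output:** Every polynomial of degree at most $d$ whose graph contains at least $k$ of the points.

We call such polynomials *$k$-rich*. Several points may share an abscissa. Our interest is in the highly noisy case of Goldreich, Rubinfeld and Sudan [11]. There the agreement $\delta=k/m$ is tiny, possibly an inverse power of $m$, and the running time has to remain polynomial in $1/\delta$.

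Section 6 of [11] poses the decision version, called PolyAgree, over the rationals and over prime fields given in binary. It proves NP-hardness for $k=d+2$ with abscissae $0,\dots,d+1$, and contrasts this with the algorithms that work above $\sqrt{dm}$ [23, 12]. In terms of $\rho=d/m$, the range left open is $\rho<\delta<\sqrt\rho$. In the highly noisy case its two ends are polynomially far apart, and the basic question is which power of $\rho$ marks the limit of efficient reconstruction. We show that, over the rationals and for short abscissae, every power below 1 is attainable.

### 1.1. Our Results

Suppose that every abscissa is a fraction whose numerator and denominator are smaller than $2^b$ in absolute value, and put
$$B=2bm/k .$$
For every fixed $\epsilon\in(0,1)$ there is a constant $C$ for which we obtain the following.

- A deterministic polynomial-time algorithm that lists all $k$-rich polynomials over $\mathbb Q$, provided that
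$$k\ \ge\ C\,d\,b\,B^{\epsilon}.\tag{1.1}$$
(Theorem 3.7.)
- A bound of $B^C$ on the number of $k$-rich polynomials, under the same condition (Theorem 4.1). The exponent does not depend on $d$. The bound remains true if the ordinates lie in any field of characteristic zero (Corollary 5.1).
- The same algorithmic and combinatorial conclusions over $\mathrm{GF}(q)$, under (1.1), when $q>2^{dm^2}$ is prime and the abscissae are integers in $[0,2^b)$ (Theorem 5.2).
- A version for functions $f:[N]^n\to\mathbb Q$ with $n$ fixed, at agreement $\delta\ge C(d/N)^{1-\epsilon}\log^2N$. Here $C$ also depends on $n$ (Theorem 5.3).

For example, let $f:[N]\to\mathbb Q$ and $d=N^{1/3}$. The Guruswami–Sudan algorithm needs $N^{2/3}$ correct values. For large $N$, ours works with $N^{0.34}$.

**Additional Remarks:**

1. The exponent $1-\epsilon$ cannot be raised to 1, since infinitely many degree $d$ polynomials pass through any $d$ points with distinct abscissae.
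2. The exponent of the list size has to grow as $\epsilon\to0$. Our proof gives $2^{O(1/\epsilon)}$, and Proposition 4.2 gives a lower bound of order $1/\epsilon$.
3. The restrictions above are real limitations of the proof. We obtain nothing for abscissae of arbitrary length, for a growing number of variables, or for prime fields of polynomial size.

### 1.2. A Coding Theory Perspective

When the abscissae are distinct, our problem is the list decoding of a Reed–Solomon code of rate about $\rho$. The threshold $\delta=\sqrt\rho$ is the Johnson bound (see [11, Theorem 4.2]), and $\delta=\rho$ is capacity. Thus the Reed–Solomon code over $\mathbb Q$ with evaluation points $1,\dots,N$ is efficiently list decodable from agreement $\rho^{1-\epsilon}$, up to logarithmic factors, even when $\rho$ is an inverse power of $N$.

No such statement holds for all fields. For infinitely many powers $N$ of two, there is a function on $\mathrm{GF}(N)$ with which $N^{\Omega(\log N)}$ polynomials of degree $N^{1/3}$ agree in $N^{1/2}$ places [2]. In small characteristic there are also superpolynomial lists just beyond the Johnson bound, at certain constant rates [1].

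### 1.3. Related Previous Work

*Algorithms:* Brakensiek, Chen, Putterman, Zhang and Zheng [5] recently showed how to list decode Reed–Solomon codes over prime fields up to capacity at every constant rate; see also [17, 15]. Their result allows arbitrary evaluation points and fields of linear size, which ours does not. However, the exponent in its running time grows as $\delta\to0$, so it gives no polynomial bound in the highly noisy case. Generic evaluation points give short lists at all rates [6], but that result supplies no algorithm. Lattice attacks on randomly generated instances over large fields appear in [4]. We know of no earlier worst-case polynomial-time algorithm that, for unbounded $d$, improves on $\sqrt{dm}$ by a power of $m$.

*Hardness:* The NP-hardness result of [11] was extended to distinct abscissae and to larger values of $k-d$, over large finite fields, in [13, 10, 24].

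*Incidence geometry:* For arbitrary points in the real plane, Pach and Sharir [20] bound the number of $k$-rich polynomials by $O_d(m^{d+1}/k^{2d+1}+m/k)$. Sharir and Zahl [22] improve the main term to roughly $m^{d+1}/k^{(5d+1)/2}$. When $k=m^\alpha$ with $\alpha<2/5$, both exponents grow linearly with $d$. For integer abscissae of polynomial size, our exponent depends on $\alpha$ alone.

*Borrowed techniques:* Interpolation in many variables comes from Parvaresh and Vardy [21]. Our subroutine Digits adapts the decoding of multiplicity codes through a differential equation, due to Kopparty [18] and to Guruswami and Wang [14]. Treating one residue class as a small $p$-adic neighbourhood is familiar from Heath-Brown's determinant method [16]. Our choice of the prime uses the count behind Gallagher's larger sieve [9]. The main new ingredient is Lemma 3.2, which shows that adversarial data yield a very short list of candidates for the derivatives.

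### 1.4. Rest of this paper

Section 2 explains the ideas, and Section 3 presents and analyzes the algorithm. Section 4 derives the bound on the list size and discusses its tightness. Section 5 treats other fields and several variables.

*Notations:* We write $[N]=\{1,\dots,N\}$. Logarithms are to base 2, and "degree $d$" means degree at most $d$.

For a prime $p$, let $\mathcal O$ be the ring of rationals whose denominators are prime to $p$. For $g\in\mathcal O[X]$, let $\bar g\in\mathrm{GF}(p)[X]$ be its reduction. The *class* of a point $(x,y)$ with $x\in\mathcal O$ is the residue of $x$ modulo $p$.

The Hasse derivatives of a polynomial $h$ are defined by $h(X+Z)=\sum_i h^{[i]}(X)Z^i$. The *$j$-jet* of $h$ at $a$ is $(h^{[0]}(a),\dots,h^{[j-1]}(a))$. It carries the same information as $h \bmod (X-a)^j$.

## 2. Motivation to the algorithm

This section is informal. Let $g$ be $k$-rich, and suppose for now that $g\in\mathcal O[X]$ for a prime $p$ somewhat smaller than $k$. A typical class then holds a large constant number of points of $g$, hidden among roughly $m/k$ others.

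Merely reducing the data modulo $p$ gains nothing, since it produces an instance with about the same $m$, $k$ and $d$. However, $j$ correct points of one class $a$ reveal more than the value $\bar g(a)$. If we interpolate through them over $\mathbb Q$ and reduce afterwards, we obtain the whole $j$-jet of $\bar g$ at $a$.

Suppose we had $h^j$ candidate jets in each class. We could then find a polynomial $Q(X,Y_0,\dots,Y_{j-1})$, of degree about $h$ in each $Y_i$, that vanishes on all of them. If $k$ is much larger than $dh$, this gives a differential equation for $\bar g$. Trying all $j$-tuples of points yields $h\approx m/k$, and so leads back to the condition $k^2>dm$.

The saving comes from redundancy: *any two* $j$-tuples of correct points in a class yield the same jet. Hence the number of $2j$-tuples whose jets extend a given $j$-jet is at most the square of the number of $j$-tuples with that jet. Follow the true jet as $j$ doubles, and track the number of tuples supporting it, raised to the power $1/j$. This quantity never increases. It starts at about $m/k$ or less, and it stays at least 1. So it is nearly constant over several consecutive doublings, and there the true jet has few equally well supported competitors. This brings $h$ down to $(m/k)^{\epsilon}$.

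Having found $\bar g$, we subtract it, divide by $p$, and repeat. A last argument keeps the number of candidates from multiplying at every $p$-adic digit.

## 3. The algorithm

Fix $\epsilon\in(0,1)$ and assume (1.1). We use the parameters
$$S=\lceil 3/\epsilon\rceil,\qquad J=4^S,\qquad z=\frac{k}{8J},\qquad t=\Big\lfloor\frac{k}{2400\,bJ}\Big\rfloor,\qquad \Lambda=\big\lceil (m/t)^{1/S}\big\rceil .$$
Throughout, $p$ is a prime in $(z,2z]$.

Let $C$ be large in terms of $\epsilon$. Then
$$t\ge \frac{k}{4800\,bJ}\ge \frac{C\,dB^\epsilon}{4800J}.$$
It follows that $m/t\le2400JB$ and $2\le\Lambda\le2(2400JB)^{1/S}$. In particular $\Lambda^3=O_\epsilon(B^\epsilon)$, with an implied constant independent of $C$. Therefore
$$t>8SJd\Lambda^3\qquad\text{and}\qquad t<p\le m\le t\Lambda^S.\tag{3.1}$$
We also have $z\ge16b$. By the prime number theorem, we may assume that $(z,2z]$ contains at least $z/\log z$ primes.

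DEFINITION 3.1. *A set $U$ of points is* admissible *if its abscissae lie in $\mathcal O$ and no class contains more than $\Lambda^S$ of its points. A polynomial is* $r$-spread *in $U$ if there are $r$ classes in each of which it passes through at least $J$ points of $U$.*

### 3.1. The subroutines

For each subroutine we state its guarantee, give an implementation, and then prove the guarantee. Let $\mathcal J=\{2^{S+1},2^{S+2},\dots,2^{2S}\}$. This set has $S$ elements, and the largest is $J$.

**(P1)** Jets$(V)$ takes at most $\Lambda^S$ points, all in one class $a$. For each $j\in\mathcal J$ it returns a list $\mathcal L_{a,j}\subseteq\mathrm{GF}(p)^j$ of size at most $\Lambda^{2j}$. If $g\in\mathcal O[X]$ passes through $J$ points of $V$, then for some $j\in\mathcal J$ the $j$-jet of $\bar g$ at $a$ lies in $\mathcal L_{a,j}$.

Call an ordered $j$-tuple of points of $V$ *regular* if its abscissae are distinct and its interpolating polynomial $I$, of degree less than $j$, lies in $\mathcal O[X]$. The *jet of the tuple* is the $j$-jet of $\bar I$ at $a$.

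For $0\le s\le 2S$ and $\gamma\in\mathrm{GF}(p)^{2^s}$, let $\nu(\gamma)$ be the number of regular $2^s$-tuples with jet $\gamma$. Write $\gamma_i$ for the prefix of $\gamma$ of length $2^i$. If $\nu(\gamma)>0$, define
$$\omega(\gamma)=\frac{\nu(\gamma_0)}{\Lambda^S}\prod_{i=1}^{s}\frac{\nu(\gamma_i)}{\nu(\gamma_{i-1})^2}.$$
The denominators are positive by (3.2) below. If $\nu(\gamma)=0$, put $\omega(\gamma)=0$. Jets computes these weights by enumerating all tuples, and returns
$$\mathcal L_{a,j}=\{\gamma\in\mathrm{GF}(p)^j:\ \omega(\gamma)\ge\Lambda^{-2j}\}.$$

LEMMA 3.2. Jets *satisfies* **(P1)**.

*Proof.* We begin with an observation. Suppose that some $G\in\mathcal O[X]$, of any degree, passes through $j$ distinct points of $V$, with abscissae $x_1,\dots,x_j$. Their interpolating polynomial is the remainder of $G$ modulo $\prod_i(X-x_i)$. This product is monic, lies in $\mathcal O[X]$, and reduces to $(X-a)^j$. So the tuple is regular, and its jet is the $j$-jet of $\bar G$ at $a$.

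Apply the observation to the interpolating polynomial of a regular $2j$-tuple. Both halves of the tuple are regular, and each has as its jet the first half of the jet of the whole tuple. Thus, for every $\gamma$ of length $j$,
$$\sum_{\gamma'\text{ of length }2j\text{ extending }\gamma}\nu(\gamma')\ \le\ \nu(\gamma)^2.\tag{3.2}$$
The weights of the vectors of length 1 sum to at most $|V|/\Lambda^S\le1$. By (3.2) and induction, the same holds for each length $2^s$. Hence $|\mathcal L_{a,j}|\le\Lambda^{2j}$.

Now let $g$ be as in (P1), and let $\gamma_i$ be the $2^i$-jet of $\bar g$ at $a$. By the observation, $\nu(\gamma_i)\ge1$ for $0\le i\le2S$. Put
$$\alpha_{-1}=S\log\Lambda,\qquad \alpha_i=2^{-i}\log\nu(\gamma_i),\qquad \Delta_i=\alpha_{i-1}-\alpha_i\qquad(0\le i\le 2S).$$
By (3.2) and the bound on $|V|$, every $\Delta_i$ is non-negative. Since $\alpha_{2S}\ge0$, their sum is at most $S\log\Lambda$. The definition of $\omega$ gives $\log(1/\omega(\gamma_s))=\sum_{i\le s}2^i\Delta_i$, and so
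$$\sum_{s=S+1}^{2S}2^{-s}\log\frac1{\omega(\gamma_s)}\ \le\ \sum_{i=0}^{2S}\Delta_i\sum_{s\ge i}2^{i-s}\ \le\ 2S\log\Lambda .$$
One of the $S$ terms on the left is at most $2\log\Lambda$. For this $s$ and $j=2^s$ we have $\omega(\gamma_s)\ge\Lambda^{-2j}$. □

The second subroutine combines the local lists. Put $\ell=4S^2J\Lambda^{2J+S+3}$.

**(P2)** Digits$(U)$ takes an admissible set and returns at most $\ell$ polynomials of degree $d$ over $\mathrm{GF}(p)$. They include $\bar g$ for every degree $d$ polynomial $g\in\mathcal O[X]$ that is $t$-spread in $U$.

Digits first runs Jets on every class. For each $j\in\mathcal J$ it then performs three steps.

1. Find a nonzero $Q\in\mathrm{GF}(p)[X,Y_0,\dots,Y_{j-1}]$ such that $Q(a,\gamma)=0$ for all $a\in\mathrm{GF}(p)$ and $\gamma\in\mathcal L_{a,j}$. Its degree must be at most $t/(4S)$ in $X$, and at most $2\Lambda^3$ in each $Y_i$.
2. Put $Q_0=Q$. As long as $Q_i$ involves some $Y$-variable, let $r_i$ be the largest index of such a variable, and put $Q_{i+1}=\partial Q_i/\partial Y_{r_i}$.
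3. For each $i$, each $a$, and each $\gamma\in\mathcal L_{a,j}$ with $Q_{i+1}(a,\gamma)\ne0$, form a candidate $\sum_{e\le d}c_e(X-a)^e$. The coefficients $c_0,\dots,c_{r_i}$ are read from $\gamma$, and any further ones are computed from (3.3) below.

Digits returns the candidates that arise from more than $t/(2S)$ quadruples $(j,i,a,\gamma)$.

LEMMA 3.3. Digits *satisfies* **(P2)**.

*Proof.* Step 1 imposes at most $p\Lambda^{2j}$ homogeneous linear conditions. Since $j\ge2^{S+1}\ge4S$, the number of unknown coefficients exceeds
$$\frac t{4S}(2\Lambda^3)^j\ \ge\ t\Lambda^S\Lambda^{2j}\ \ge\ p\Lambda^{2j}.$$
So $Q$ exists.

By (3.1), the degree of $Q$ in each $Y_i$ is below $p$. Hence every $Q_i$ is nonzero. Each differentiation lowers the total degree in the $Y$-variables, so after at most $2J\Lambda^3$ of them we reach a nonzero polynomial in $X$ alone. The number of quadruples is therefore at most
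$$S\cdot2J\Lambda^3\cdot p\Lambda^{2J}\le2SJt\Lambda^{2J+S+3},$$
and at most $\ell$ candidates are returned.

Let $g$ be as in (P2). By (P1), there is a $j\in\mathcal J$ such that the $j$-jet of $\bar g$ at $a$ lies in $\mathcal L_{a,j}$ for at least $t/S$ classes $a$. Call these classes *good*. For this $j$, write
$$E_i(X)=Q_i\big(X,\bar g^{[0]}(X),\dots,\bar g^{[j-1]}(X)\big).$$
By (3.1),
$$\deg E_i\le \frac t{4S}+2J\Lambda^3d<\frac t{2S}.$$
The polynomial $E_0$ vanishes at all good classes, so $E_0=0$. The last of the $E_i$ is nonzero. Choose $i$ with $E_i=0$ and $E_{i+1}\neq0$. Then $E_{i+1}(a)\ne0$ for more than $t/(2S)$ good classes $a$.

Fix such an $a$. Let $\gamma$ be the $j$-jet of $\bar g$ at $a$, put $r=r_i$, and write $\bar g=\sum_e c_e(X-a)^e$. Then
$$\bar g^{[u]}=\sum_{e\ge0}\binom{u+e}{u}c_{u+e}(X-a)^e .$$
For $e\ge1$, the vanishing of the coefficient of $(X-a)^e$ in $E_i$ reads
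$$\binom{r+e}{r}\,Q_{i+1}(a,\gamma)\,c_{r+e}+\Phi_e(c_0,\dots,c_{r+e-1})=0.\tag{3.3}$$
Here $\Phi_e$ is the same coefficient computed with $c_{r+e},c_{r+e+1},\dots$ set to zero.

For $r+e\le d<p$ the binomial coefficient is nonzero modulo $p$. Also $Q_{i+1}(a,\gamma)=E_{i+1}(a)\neq0$. So (3.3) determines the remaining coefficients one at a time, and the quadruple $(j,i,a,\gamma)$ produces $\bar g$. Since this holds for more than $t/(2S)$ classes, $\bar g$ is returned. □

### 3.2. The main routines

Let $R$ be the length of the input in bits. By Lagrange's formula we can compute an integer $W=R^{O(1)}$ with the following property. If a degree $d$ polynomial $g$ passes through $d+1$ input points, then its coefficients, and all residuals $y-g(x)$ at input points, have numerators and denominators below $2^W$ in absolute value.

Let $\mathcal M$ be the set of degree $d$ polynomials in $\mathcal O[X]$. A *node of depth $w$*, for $-W\le w\le W$, is a coset $\lambda=G+p^w\mathcal M$ contained in $p^{-W}\mathcal M$. The nodes form a tree under inclusion. Its root is $p^{-W}\mathcal M$, which contains every $k$-rich polynomial. The children of $\lambda$ are the cosets $G+p^wH+p^{w+1}\mathcal M$, one for each degree $d$ polynomial $H$ over $\mathrm{GF}(p)$, with coefficients taken in $\{0,\dots,p-1\}$.

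For an admissible set $U$, define
$$U_\lambda=\{(x,y)\in U:\ y-G(x)\in p^w\mathcal O\}.$$
This set does not depend on the representative $G$, and it can only shrink as we descend the tree. We will use the following fact:

$(\ast)$ *If neither of $\lambda,\lambda'$ contains the other, then $U_\lambda\cap U_{\lambda'}$ meets at most $d$ classes.*

Indeed, the two nodes lie below distinct children $H\ne H'$ of a common ancestor. The class of any common point is a root of $H-H'$.

The routine Descend explores the tree. It starts a recursive call only after the current set of points has shrunk by a factor of $\Lambda$.

```
Descend(U, κ)
  U' ← U without the classes that hold more than |U|/(2dΛ²) points of U.
  Put κ in a queue.
  While the queue is not empty, remove a node λ = G + p^w·M from it:
    If w = W then
      report the degree d polynomial through d+1 points of U'_λ
      with distinct abscissae (if there are that many).
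    Else
      run Digits on { (x, (y − G(x))/p^w) : (x,y) ∈ U'_λ }.
      For each child λ' of λ given by a returned polynomial:
        if U'_λ' meets fewer than t classes, discard λ';
        else if |U'_λ'| > |U|/Λ, put λ' in the queue;
        else call Descend(U'_λ', λ').
```
FIG. 3.1. Descend

The main algorithm, Find-rich, tries every prime $p\in(z,2z]$. For each one, it deletes the points whose abscissae are not in $\mathcal O$, and then the classes that hold more than $m/t$ points. The remaining set $U^p$ is admissible. Find-rich calls Descend on $U^p$ and the root. Finally, it outputs those reported polynomials that are $k$-rich for the original input.

### 3.3. Correctness of Descend

LEMMA 3.4. *Calls to* Descend *are nested at most $S+1$ deep. Every degree $d$ polynomial that is $2t$-spread in $U^p$ is reported.*

*Proof.* Number the outermost call 0. A call at level $i\ge1$ receives a set with at least $t$ and at most $m/\Lambda^i$ points. By (3.1), $i\le S$.

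Let $g$ be $2t$-spread in $U^p$. It passes through more than $d$ input points, so it lies in the root. Follow the nodes $\lambda$ that contain $g$. Passing from $U'$ to $U'_\lambda$ removes no point of $g$. Each call deletes fewer than $2d\Lambda^2$ classes, and $(S+1)\cdot2d\Lambda^2<t$ by (3.1). So $g$ is $t$-spread in every set $U'_\lambda$ met along the way.

At a node $\lambda=G+p^w\mathcal M$ with $w<W$, the polynomial $(g-G)/p^w$ lies in $\mathcal M$ and is $t$-spread in the rescaled set. That set is admissible. By (P2), Digits finds the child containing $g$, and this child is not discarded.

At depth $W$, each residual $y-g(x)$ on $U'_\lambda$ lies in $p^W\mathcal O$. By the choice of $W$, it is zero. So the polynomial reported there is $g$. □

### 3.4. Analysis of the choice of the prime

This is the only place where we need the abscissae to be short.

LEMMA 3.5. *Every $k$-rich polynomial is $2t$-spread in $U^p$ for at least half of the primes $p\in(z,2z]$.*

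*Proof.* Let $A$ be a set of $k$ input points on the polynomial. Their abscissae are distinct. Choose $p$ uniformly among the primes in $(z,2z]$.

A nonzero integer of absolute value below $2^\beta$ has fewer than $\beta/\log z$ prime factors above $z$. So $p$ divides it with probability at most $\beta/z$. If two abscissae $u/v$ and $u'/v'$ of $A$ lie in $\mathcal O$ and have the same residue, then $p$ divides $uv'-u'v$. This integer is nonzero and smaller than $2^{3b}$ in absolute value. Hence a given point of $A$ shares its class with at most $3bk/z=24bJ$ other points of $A$ in expectation.

Call a point of $A$ *bad* if its abscissa is not in $\mathcal O$, or if it shares its class with at least $384bJ$ other points of $A$. A given point is bad with probability at most $b/z+1/16\le1/8$. By Markov's inequality, at least half of the primes leave at most $k/4$ bad points.

Fix such a prime. The classes with fewer than $J$ points of $A$ account for fewer than $pJ\le k/4$ points. So at least $k/2$ points lie in classes that hold between $J$ and $400bJ$ points of $A$. There are at least $k/(800bJ)\ge3t$ such classes. Fewer than $t$ classes are deleted in forming $U^p$. □

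### 3.5. Analysis of the running time

Put $\Gamma=6\Lambda^{S+1}\ell$.

LEMMA 3.6. *Apart from the work done in its recursive calls, a call to* Descend *queues at most $2\Lambda(2W+1)$ nodes and reports at most $2\Lambda$ polynomials. It makes at most $\Gamma$ recursive calls.*

*Proof.* The queued nodes form a tree with root $\kappa$. We claim that it has fewer than $2\Lambda$ leaves. Otherwise, take $2\Lambda$ leaves. Each has $|U'_\lambda|>|U|/\Lambda$. By $(\ast)$ and the definition of $U'$, any two of these sets share at most $|U|/(2\Lambda^2)$ points. By inclusion–exclusion, their union has more than
$$2|U|-\binom{2\Lambda}{2}\frac{|U|}{2\Lambda^2}\ \ge\ |U|$$
points, which is impossible.

So the queued nodes are covered by fewer than $2\Lambda$ paths from $\kappa$ to a leaf. This gives the first bound. Reports are made only at leaves, which gives the second.

Fix one of these paths. Suppose that a node $\lambda$ on it, other than the last, starts a recursive call for a child $\lambda'$. Let $\lambda''$ be the next node on the path, so that $\lambda''\neq\lambda'$. The set $U'_{\lambda'}\subseteq U'_\lambda$ meets at least $t$ classes. By $(\ast)$, it has at least $t-d\ge t/2$ points outside $U'_{\lambda''}$.

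The sets along the path are nested, so this happens at most $2m/t\le2\Lambda^S$ times on the path. Altogether, at most $2\Lambda(2\Lambda^S+1)\le6\Lambda^{S+1}$ nodes start recursive calls. By (P2), each starts at most $\ell$. □

By Lemmas 3.4 and 3.6, each prime leads to at most $1+\Gamma+\dots+\Gamma^S\le2\Gamma^S$ calls. Recall that $\Lambda^S=O_\epsilon(B)$. Thus the number of polynomials reported for one prime is at most
$$4\Lambda\Gamma^S=O_\epsilon\big(B^{2J+2S+5}\big).\tag{3.4}$$

THEOREM 3.7. *For every $\epsilon\in(0,1)$ there is a constant $C$ such that the following holds. Consider an input of length $R$ consisting of $m$ points in $\mathbb Q^2$ and integers $1\le d<k\le m$. Suppose that the abscissae have numerators and denominators below $2^b$ in absolute value, and that $k\ge C\,d\,b\,B^\epsilon$, where $B=2bm/k$. Then* Find-rich *outputs exactly the $k$-rich polynomials of degree $d$. It is deterministic and runs in time $B^C R^{O(1)}$, which is polynomial in $R$ for fixed $\epsilon$.*

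*Proof.* By Lemmas 3.4 and 3.5, every $k$-rich polynomial is reported. The final test removes all others.

There are at most $m$ primes to try. For each, Digits is run at most $4\Lambda(2W+1)\Gamma^S$ times. One run enumerates $O_\epsilon(\Lambda^{SJ})$ tuples in each of at most $m$ classes. It then solves $S$ linear systems of size $m\Lambda^{O_\epsilon(1)}$ over $\mathrm{GF}(p)$, and evaluates $m\Lambda^{O_\epsilon(1)}$ recurrences (3.3). All rational numbers that occur have $O_\epsilon(R^{O(1)})$ bits.

Since $B\ge2$, constants can be absorbed by increasing $C$. Finally, (1.1) gives $b\le k$, so $B\le2m$. □

## 4. Counting: Worst Case

### 4.1. The upper bound

THEOREM 4.1. *Under the hypotheses of Theorem 3.7, with $C$ sufficiently large in terms of $\epsilon$, there are at most $B^C$ polynomials of degree $d$ that are $k$-rich.*

*Proof.* By Lemmas 3.4 and 3.5, each $k$-rich polynomial is reported for at least half of the primes. So some prime reports at least half of them. Their number is therefore at most twice the quantity in (3.4). □

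The bound involves neither the degree nor the length of the ordinates.

### 4.2. On the tightness of the upper bound

Well above the Johnson bound, the list has size $O(m/k)$ [11, Theorem 4.2]. In our range it can be much longer. The example below is the higher-degree form of the standard grid of Elekes [7]; compare [11, Proposition 4.7].

PROPOSITION 4.2. *Fix $d\ge1$ and any constant $C$, and let $\epsilon=1/(d+1)$. For all large $k$ there is an instance that satisfies (1.1) and has at least $B^{1/(2\epsilon)-o(1)}$ polynomials that are $k$-rich.*

*Proof.* Take the grid $[k]\times\{0,\dots,(d+1)k^d-1\}$. Here $b=O(\log k)$ and $B=k^{d+o(1)}$, so (1.1) holds for large $k$. Every polynomial $\sum_{i\le d}c_iX^i$ with integer coefficients $0\le c_i<k^{d-i}$ passes through $k$ grid points. There are $k^{d(d+1)/2}$ such polynomials. □

## 5. Other fields and several variables

Points $(x_0,y_0),\dots,(x_{d+1},y_{d+1})$ with distinct abscissae lie on a degree $d$ polynomial if and only if
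$$\sum_{i=0}^{d+1}v_iy_i=0,\qquad\text{where}\quad v_i=(-1)^i\prod_{\substack{r<s\\ r,s\ne i}}(x_s-x_r).\tag{5.1}$$
This holds over any field. It also holds for rational abscissae when the ordinates and coefficients lie in a vector space over $\mathbb Q$. If the abscissae are integers in $[0,2^b)$, then
$$\sum_i|v_i|\le K,\qquad\text{where}\quad K=(d+2)\,2^{bd(d+1)/2}.$$

Call a map from the input ordinates to $\mathbb Q$ *faithful* if it is injective and preserves the truth or falsity of (5.1) for every $d+2$ input points with distinct abscissae.

Under a faithful map, a set of more than $d$ points lies on a degree $d$ polynomial exactly when its image does. To see this, fix $d+1$ of the points and apply (5.1) to each of the others. So the $k$-rich polynomials of the two instances are in bijection, with the same agreement sets. Each can be recovered from its partner by interpolation.

COROLLARY 5.1. *The bound of Theorem 4.1 also holds when the abscissae are as in Theorem 3.7 and the ordinates and coefficients lie in an arbitrary field of characteristic zero.*

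*Proof.* There are finitely many nonzero differences of ordinates and finitely many nonzero sums (5.1). Some $\mathbb Q$-linear functional on the span of the ordinates vanishes on none of them. This functional is faithful. □

### 5.1. Large prime fields

The next reduction is an instance of rectification [3], made algorithmic in the manner of Frank and Tardos [8]. We use the following result [19, Proposition 1.39]. Given rationals $\alpha_1,\dots,\alpha_m$ and $0<\theta<1$, one can find in polynomial time integers $u,e_1,\dots,e_m$ such that
$$|u\alpha_i-e_i|\le\theta\ \text{ for all }i,\qquad 1\le u\le2^{m(m+1)/4}\theta^{-m}.$$

THEOREM 5.2. *For every $\epsilon\in(0,1)$ there is a constant $C$ such that the following holds. Let $q>2^{dm^2}$ be a prime, given in binary. Consider $m$ points of $\mathrm{GF}(q)^2$ whose abscissae are integers in $[0,2^b)$, and suppose that (1.1) holds. Then there are at most $B^C$ polynomials of degree $d$ that are $k$-rich, and they can be listed in deterministic polynomial time.*

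*Proof.* Represent the distinct ordinates by integers $y_i$; there are at most $m$ of them. Apply the cited result with $\alpha_i=y_i/q$ and $\theta=1/(2K)$.

For $C>8$, condition (1.1) gives $\log(2K)\le4bd^2<dm/2$. Hence $u\le2^{dm^2}<q$, and $u$ is invertible modulo $q$.

Map $y_i$ to $\hat y_i=uy_i-qe_i$. Then $\hat y_i\equiv uy_i \pmod q$, so the map is injective. Also $|\hat y_i|\le q/(2K)$. A sum (5.1) formed with the new ordinates thus has absolute value at most $q/2$, and it is congruent to $u$ times the original sum. It therefore vanishes in $\mathbb Z$ exactly when the original sum vanishes in $\mathrm{GF}(q)$.

So the map is faithful, and Theorems 3.7 and 4.1 apply. □

### 5.2. Multivariate polynomials

THEOREM 5.3. *For every $n\ge1$ and $\epsilon\in(0,1)$ there is a constant $C$ such that the following holds. Let $N\ge2$, $d\ge1$, $f:[N]^n\to\mathbb Q$, and*
$$C\,(d/N)^{1-\epsilon}\log^2N\ \le\ \delta\ \le\ 1 .$$
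*Then at most $(2\log N/\delta)^C$ polynomials of degree $d$ in each variable agree with $f$ on at least a $\delta$ fraction of the inputs. They can be listed in deterministic time polynomial in the length of the table of $f$.*

*Proof.* We use induction on $n$, starting from $n=0$, where the list is the single value of $f$. Let $C'$ be the constant for $n-1$, and take $C\ge2C'$.

Put $D=2\log N/\delta\ge2$. The hypothesis implies $d<N$ and $\delta\ge d/N$. Hence
$$D^\epsilon\le2(N/d)^\epsilon\log N .$$

For each $x\in[N]$, apply the induction hypothesis to the slice $f(\cdot,x)$ with agreement $\delta/2$. This yields at most $(2D)^{C'}\le D^{2C'}$ polynomials $G$. Form all the pairs $(x,G)$, and view each $G$ as its vector of coefficients. We obtain $m\le ND^{2C'}$ points with vector ordinates.

If $g$ has agreement $\delta$ with $f$, then it has agreement at least $\delta/2$ on at least $k=\lceil\delta N/2\rceil$ slices. So $X\mapsto g(\cdot,X)$ is a $k$-rich polynomial of degree $d$ with vector coefficients. If $m<k$, there is no such $g$.

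Otherwise, take $b=\lceil\log(N+1)\rceil\le2\log N$. Then $B\le4D^{2C'+1}\le D^{2C'+3}$. With $\epsilon'=\epsilon/(2C'+3)$ we get
$$d\,b\,B^{\epsilon'}\ \le\ 4d\,(N/d)^\epsilon\log^2N\ \le\ 8k/C .$$
So (1.1) holds for $\epsilon'$ once $C$ is large enough.

It remains to find a faithful map. Clear denominators, so that all entries of the ordinates are integers of absolute value at most some $Y\ge1$. Send a vector $(G_0,G_1,\dots)$ to $\sum_i G_i(2KY+1)^i$. This linear map vanishes on no nonzero integer vector whose entries are at most $KY$ in absolute value. Such vectors include all nonzero differences of ordinates and all nonzero sums (5.1). So the map is faithful.

Theorems 3.7 and 4.1 now give a list of $D^{O_{n,\epsilon}(1)}$ candidates in polynomial time. We keep those that have agreement $\delta$ with $f$. □

## REFERENCES

[1] O. Alrabiah, R. Goyal, and V. Guruswami. Combinatorial limitations of list-decoding Reed–Solomon codes. arXiv:2611.07607, 2026.

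[2] E. Ben-Sasson, S. Kopparty, and J. Radhakrishnan. Subspace polynomials and limits to list decoding of Reed–Solomon codes. *IEEE Transactions on Information Theory*, 56(1):113–120, 2010.

[3] Y. F. Bilu, V. F. Lev, and I. Z. Ruzsa. Rectification principles in additive number theory. *Discrete and Computational Geometry*, 19:343–353, 1998.

[4] D. Bleichenbacher and P. Q. Nguyen. Noisy polynomial interpolation and noisy Chinese remaindering. *Proceedings of EUROCRYPT*, 2000.

[5] J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang, and K. Z. Zheng. Algorithmic list decoding of Reed–Solomon codes up to capacity. arXiv:2609.08005, 2026.

[6] J. Brakensiek, S. Gopi, and V. Makam. Generic Reed–Solomon codes achieve list-decoding capacity. *Proceedings of STOC*, 2023.

[7] G. Elekes. Sums versus products in number theory, algebra and Erdős geometry. In *Paul Erdős and his Mathematics II*, Bolyai Society Mathematical Studies 11, 2002.

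[8] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7(1):49–65, 1987.

[9] P. X. Gallagher. A larger sieve. *Acta Arithmetica*, 18:77–81, 1971.

[10] V. Gandikota, B. Ghazi, and E. Grigorescu. NP-hardness of Reed–Solomon decoding, and the Prouhet–Tarry–Escott problem. *SIAM Journal on Computing*, 47(4), 2018.

[11] O. Goldreich, R. Rubinfeld, and M. Sudan. Learning polynomials with queries: The highly noisy case. *SIAM Journal on Discrete Mathematics*, 13(4):535–570, 2000.

[12] V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory*, 45(6):1757–1767, 1999.

[13] V. Guruswami and A. Vardy. Maximum-likelihood decoding of Reed–Solomon codes is NP-hard. *IEEE Transactions on Information Theory*, 51(7):2249–2256, 2005.

[14] V. Guruswami and C. Wang. Linear-algebraic list decoding for variants of Reed–Solomon codes. *IEEE Transactions on Information Theory*, 59(6):3257–3268, 2013.

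[15] P. Harsha, M. Kumar, and R. Saptharishi. Reed–Solomon codes at capacity: Algorithmic list-decoding and proximity gaps. arXiv:2610.08610, 2026.

[16] D. R. Heath-Brown. The density of rational points on curves and surfaces. *Annals of Mathematics*, 155(2), 2002.

[17] F. G. Jeronimo. Algorithmic list decoding at capacity and optimal proximity gaps for Reed–Solomon codes. arXiv:2609.05870, 2026.

[18] S. Kopparty. List-decoding multiplicity codes. *Theory of Computing*, 11:149–182, 2015.

[19] A. K. Lenstra, H. W. Lenstra, Jr., and L. Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen*, 261:515–534, 1982.

[20] J. Pach and M. Sharir. On the number of incidences between points and curves. *Combinatorics, Probability and Computing*, 7(1):121–127, 1998.

[21] F. Parvaresh and A. Vardy. Correcting errors beyond the Guruswami–Sudan radius in polynomial time. *Proceedings of FOCS*, 2005.

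[22] M. Sharir and J. Zahl. Cutting algebraic curves into pseudo-segments and applications. *Journal of Combinatorial Theory, Series A*, 150:1–35, 2017.

[23] M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. *Journal of Complexity*, 13(1):180–193, 1997.

[24] D. Wan and J. Zhang. NP-hardness of bounded distance decoding for Reed–Solomon codes. arXiv:2609.29120, 2026.
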